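\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\est}{\epsilon_{\rm est}}
\newcommand{\pert}{\epsilon_{\rm pert}}
\newcommand{\alg}{\texttt{DSM-CUSUM}}

\begin{document}
\title{Delay Bounds for Denoising Score Matching CUSUM via a Quadratic Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score-based CUSUM procedures detect a change in distribution without evaluating any density. Zhou, Xie, Peng and Zhu bounded the worst-case delay of such a procedure when the scores are learned, offline or online, by denoising score matching. Their proofs import two theorems on the overshoot of a stopped sum. This paper gives short proofs of both bounds that import neither. The offline bound follows from expanding one square, once we know that a stopped random walk lies, on average, below half its threshold. The online bound follows from the Cauchy--Schwarz inequality. Neither proof needs the assumption that the divergence of the score is well estimated. Finally, two Gaussian examples show that the original statement needs two normalizations, which we supply.
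\end{abstract}

\section{Introduction}

A sequential detector is judged by how long it takes to react once the law of its data has changed \cite{page,lorden71}. When densities are out of reach, the log-likelihood ratio in CUSUM can be replaced by a difference of Hyv\"arinen scores \cite{hyvarinen,wu}. The \alg\ procedure of Zhou, Xie, Peng and Zhu \cite{zhou} learns these scores from noise-injected data. Its main guarantees are two non-asymptotic delay bounds, one for offline and one for online learning.

The proofs in \cite{zhou} have several layers. The mean increment of the statistic is split into five terms, which are controlled by two auxiliary lemmas and an assumption on derivatives of the learned scores. Wald's identity, or a windowed variant, then expresses the delay through the overshoot above the threshold. The overshoot is bounded by citing Lorden \cite{lorden70} in the offline case and Xie, Moustakides and Xie \cite{xie} in the online case.

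In this paper, we prove both bounds from first principles. In the offline case we never look at the overshoot. We follow the squared distance from a random walk to a point placed beyond the threshold, and use only that this square is still nonnegative when the walk stops.

We make three contributions:
($i$) We give self-contained proofs of both delay bounds, a few lines each;
($ii$) We remove the assumption on derivatives, and allow the online estimate to be accurate only on average over its window;
($iii$) We show that the offline bound, read literally, is false, and we repair the statement. The Fisher divergence needs a factor $\frac12$, and the moment bound $M$ in the error term must not be chosen too small. With these two normalizations, we obtain the inequalities of \cite{zhou} term for term.

\vspace{.05in}
\noindent{\bf Related work}.
The first-passage bound behind the offline theorem is due to Lorden \cite{lorden70}, and his proof is the closest to ours. He integrates the overshoot over the level, evaluates the integral through ladder heights, and combines subadditivity with Jensen's inequality and Wald's identities for the steps and their squares. Later proofs use stationary renewal processes \cite{carlsson} or coupling \cite{chang}. They treat nonnegative steps, so signed steps such as ours require a further reduction to ladder heights. Recent work on first passage and detection delay also goes through the overshoot \cite{kalimulina,lo,adibi}. We keep one idea of Lorden's, that of integrating a subadditivity inequality over the level, and replace the rest by a quadratic potential. Such potentials are a standard tool for unbiased walks \cite{kotzing}.

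Our other ingredients are known. The drift formula is Hyv\"arinen's integration by parts \cite{hyvarinen}, which was applied to a mismatched post-change model in \cite[Lemma~4.2]{wurobust}. The online proof shortens the argument of \cite{zhou,xie}, from which we take the device of looking back one window to decouple an increment from the stopping time. Bounding the last step of a stopped sum by a sum of squares is classical \cite{gut}.

\section{Problem Setup}

Independent observations $x_1,x_2,\ldots\in\mathbb R^k$ have density $p_0$ before an unknown time $\nu\geq1$, and density $p_1$ from time $\nu$ on. We write $\E_\nu$ for the corresponding expectation. The \textit{worst-case average detection delay} of a stopping time $T$ is
\[
\mathrm{WADD}=\sup_{\nu\geq1}\esssup\E_\nu\big[(T-\nu+1)^+\mid x_1,\ldots,x_{\nu-1}\big].
\]
The detector is first trained on reference data independent of the stream. All expectations, including those in WADD, are conditional on this training stage. The $\sigma$-field $\F_t$ is generated by the observations and the detector's internal randomness up to time $t$, and later observations are independent of it.

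We write $\E_{p_1}$ for integration against $p_1$ and $|\cdot|$ for the Euclidean norm. For a vector field $u$, we set $\|u\|^2=\E_{p_1}|u|^2$.

\section{Proposed Method}

We first recall the detector of \cite{zhou}, and then describe our way of analyzing it.

\subsection{Preliminaries}

Let $s_i=\nabla\log p_i$ be the score of $p_i$, and let $s_{i,\sigma}$ be the score of $p_i*\mathcal N(0,\sigma^2\mathbf I)$. The Hyv\"arinen score and the Fisher divergence are
\begin{align}
H(x;s)&=\dv s(x)+\tfrac12|s(x)|^2,\notag\\
D_F=D_F(p_1\Vert p_0)&=\tfrac12\|s_0-s_1\|^2.\label{eq:fisher}
\end{align}
The factor $\frac12$ in \eqref{eq:fisher} is the convention of \cite{hyvarinen}. It is omitted in \cite{zhou}, and Section~\ref{sec:examples} shows that it is needed.

Denoising score matching \cite{vincent} produces estimates $\hs_i$ of $s_{i,\sigma}$. They define the increment function
\[
\Delta(x)=H(x;\hs_0)-H(x;\hs_1).
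\]
In the \textit{offline} setting, both models are fitted during training. With $\Delta_t=\Delta(x_t)$, $\mathcal S_0=0$ and a threshold $\tau>0$, the detector is
\begin{equation}\label{eq:cusum}
\mathcal S_t=\mathcal S_{t-1}^++\Delta_t,\qquad T=\inf\{t:\mathcal S_t\geq\tau\}.
\end{equation}
In the \textit{online} setting, $\mathcal S_0=\cdots=\mathcal S_w=0$ and the recursion runs for $t>w$. The model $\hs_1$ in $\Delta_t$ is replaced by an $\F_{t-1}$-measurable model $\hs_{1,t}$, updated on the window $x_{t-w},\ldots,x_{t-1}$. The fitting rule plays no role below.

Hyv\"arinen's identity requires some regularity, which \cite{zhou} leaves implicit. We take $p_1$ and the fitted models to be locally Lipschitz on $\mathbb R^k$. This covers $C^1$ densities and ReLU networks.

\subsection{Proposed Method: A Quadratic Potential}

After the change, the offline statistic dominates a random walk $Z_n$ whose steps have mean at least $\mu>0$ and second moment $v$. We use the potential
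\[
(a-Z_n)^2,\qquad a=\tau+v/\mu.
\]
While $Z_n<\tau$, a step lowers it in expectation by at least $v+2\mu(\tau-Z_n)$. Until the walk reaches $\tau$, the gap $\tau-Z_n$ averages at least $\tau/2$ (Lemma~\ref{lem:half}). The average decrease per step is therefore at least $v+\mu\tau=\mu a$. The potential starts at $a^2$ and is never negative, so the expected number of steps is at most $a/\mu$. This is exactly the offline bound.

\section{Theoretical Analysis}\label{sec:theory}

This section states the drift estimate and the two delay bounds. Appendix~\ref{app:proofs} contains their complete proofs. Our assumptions are those of \cite{zhou}, without the condition $\E_{p_1}|\dv\hs_i-\dv s_i|\leq\epsilon_{\rm div}$.

\begin{assumption}\label{ass:one}
There are constants $\est=\est(\sigma)$ and $\pert=\pert(\sigma)$ such that, on a training event of probability at least $1-\delta$, for $i=0,1$,
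\[
\E_{p_1}|\hs_i-s_{i,\sigma}|\leq\est,\qquad
\E_{p_1}|s_{i,\sigma}-s_i|\leq\pert.
\]
\end{assumption}

\begin{assumption}\label{ass:two}
There are constants $C_1,C_2\geq1$ and $M<\infty$ such that, on the same event, for $i=0,1$,
\begin{align*}
\Var_{p_1}|\hs_i-s_{i,\sigma}|&\leq C_1\est^2,\\
\Var_{p_1}|s_{i,\sigma}-s_i|&\leq C_2\pert^2,
\end{align*}
and $\E_{p_1}|s|,\ \E_{p_1}|s|^2\leq M$ for $s\in\{s_i,s_{i,\sigma},\hs_i\}$.
\end{assumption}

Since WADD averages over the stream, $\delta$ refers to the training stage in the online setting too. There, the conditions on $\hs_1$ are imposed on every $\hs_{1,t}$ whose window follows the change, that is, for $t\geq\nu+w$. This is how the proof in \cite{zhou} uses them. The Remark below weakens this requirement.

Put $C=\max\{C_1,C_2\}$. The error term of \cite{zhou} is
\begin{align*}
\epsilon(\sigma)={}&2M(\est+\pert)+\epsilon_{\rm div}\\
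&+4M(M+1)C(\est^2+\pert^2).
\end{align*}

\begin{lemma}\label{lem:drift}
Let $\eta=\sqrt{1+C}\,(\est+\pert)$ and $\epsilon_*=\eta\sqrt{2D_F}+\eta^2/2$. On the event of Assumptions~\ref{ass:one} and~\ref{ass:two}, if $\E_{p_1}|\Delta|<\infty$, then
\[
|\E_{p_1}\Delta-D_F|\leq\epsilon_*.
\]
If $M\geq1+C$, then $\epsilon_*\leq\epsilon(\sigma)$ for every $\epsilon_{\rm div}\geq0$.
\end{lemma}

The constant $M$ is only an upper bound, so it can always be chosen at least $1+C$. This choice excludes no distribution and no model. From now on, $\epsilon$ is any number with
\[
\epsilon_*\leq\epsilon<D_F.
\]
The upper restriction makes the denominators below positive, and is implicit in \cite{zhou}. Taking $\epsilon=\epsilon(\sigma)$ gives Theorems~1 and~2 of \cite{zhou}. Taking $\epsilon=\epsilon_*$ gives sharper bounds that do not involve $M$.

\begin{theorem}[Offline delay bound]\label{thm:offline}
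In the offline setting, under Assumptions~\ref{ass:one} and~\ref{ass:two}, with probability at least $1-\delta$,
\[
\mathrm{WADD}\leq\frac{\tau}{D_F-\epsilon}+\frac{\E_{p_1}[\Delta^2]}{(D_F-\epsilon)^2}.
\]
\end{theorem}

In the online setting $\Delta$ changes with time, so its second moment needs a definition. We allow any number $v$ such that
\begin{equation}\label{eq:v}
\E_\nu[\Delta_t^2\mid\F_{t-w-1}]\leq v\qquad(\nu\geq1,\ t\geq\nu+w).
\end{equation}
A uniform bound on $\E_{p_1}[\Delta^2]$ over the fitted models qualifies. If the fit is a fixed function of its window, so does the average of $\E_{p_1}[\Delta^2]$ over a post-change window.

\begin{theorem}[Online delay bound]\label{thm:online}
In the online setting, under Assumptions~\ref{ass:one} and~\ref{ass:two}, with probability at least $1-\delta$,
\[
\mathrm{WADD}\leq\frac{\tau+\sqrt{c\tau}+c+\sqrt{cd}+d}{D_F-\epsilon},
\]
where $c=v/(D_F-\epsilon)$ and $d=w(D_F+\epsilon)$.
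\end{theorem}

Both proofs use the accuracy of the models only through $|\E_{p_1}\Delta-D_F|\leq\epsilon$. So even for $M<1+C$, they give the bounds with $\epsilon(\sigma)$ whenever the drift estimate claimed in \cite[Lemma~1]{zhou} is true.

\begin{remark}
Theorem~\ref{thm:online} tolerates occasional bad windows. It remains true if the conditions on $\hs_{1,t}$ in Assumptions~\ref{ass:one} and~\ref{ass:two} are replaced by
\[
\E_\nu\big[\|\hs_{1,t}-s_1\|^2\mid\F_{t-w-1}\big]\leq\eta^2\qquad(t\geq\nu+w).
\]
\end{remark}

\section{Numerical Examples}\label{sec:examples}

We show by exact computation that neither normalization can simply be dropped. The proofs of the theorems do not depend on this section.

Let $0<\lambda\leq\frac12$, and write $y=\lambda x\in\mathbb R^2$. Take $p_1=\mathcal N(0,\lambda^{-2}\mathbf I)$ and $p_0=\mathcal N((2/\lambda,0),\lambda^{-2}\mathbf I)$. Then
\[
s_1=-\lambda y,\quad s_0=s_1+(2\lambda,0),\quad D_F=2\lambda^2.
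\]
Since $s_{i,\sigma}=s_i/(1+\lambda^2\sigma^2)$, the number $b=\max_i\|s_{i,\sigma}-s_i\|$ tends to $0$ with $\sigma$. Consider the models
\[
\hs_0=s_0,\qquad \hs_1=s_1+(\lambda\varphi(y_2),0),
\]
where $\E_{p_1}\varphi(y_2)^2\leq1$. For small $\sigma$ and large reference sets, denoising score matching over the class $\{\hs_0,\hs_1\}$ selects them with high probability. The added field has no divergence, so $\epsilon_{\rm div}=0$. Every score has second moment at most $6\lambda^2$, so any $M\geq3\lambda$ is allowed. By \eqref{eq:identity},
\[
\E_{p_1}\Delta=2\lambda^2-\tfrac12\lambda^2\,\E_{p_1}\varphi(y_2)^2.
\]
For $\nu=1$, the strong law gives $\mathcal S_t/t\to\E_{p_1}\Delta$, and hence $T/\tau\to1/\E_{p_1}\Delta$ as $\tau\to\infty$. By Fatou's lemma, the offline bound fails for large $\tau$ whenever its first denominator exceeds $\E_{p_1}\Delta$.

\subsection{The Factor One Half}

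Take $\varphi=0$, $\est=\pert=b$, $C_1=C_2=1$ and $M=2$. Then $\epsilon(\sigma)\to0$ as $\sigma\to0$. Without the factor $\frac12$ in \eqref{eq:fisher}, the denominator tends to $4\lambda^2$, whereas $\E_{p_1}\Delta=2\lambda^2$.

\subsection{The Choice of the Moment Bound}

Now keep \eqref{eq:fisher} and take $\varphi(z)=e^{4z-16}$. Under $p_1$, the variable $\varphi(y_2)$ has mean $\kappa=e^{-8}$ and second moment $1$. The assumptions hold with $\est=\kappa\lambda+b$, $\pert=b$, $C_1=C_2=\kappa^{-2}$ and $M=3\lambda$. As $\sigma\to0$,
\[
\epsilon(\sigma)\to\lambda^2\,[\,6\kappa+12\lambda(3\lambda+1)\,].
\]
For $\lambda=0.01$ and small $\sigma$, this gives $D_F-\epsilon(\sigma)>1.8\lambda^2$, whereas $\E_{p_1}\Delta=1.5\lambda^2$. The failure traces back to \cite[Lemma~3]{zhou}, which bounds a covariance by a product of variances in place of standard deviations.

\section{Conclusion}

The delay bounds for \alg\ need no renewal theory. One integration by parts identifies the drift. One square then gives the offline bound, and the Cauchy--Schwarz inequality gives the online bound.

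As in \cite{zhou}, the accuracy of the learned scores is assumed and is not derived from the training algorithm. Our argument shows that a learning guarantee in $L^2(p_1)$ would suffice to control the drift, with no guarantee on the accuracy of derivatives.

\appendices

\section{Detailed Proofs for Section~\ref{sec:theory}}\label{app:proofs}

We need one fact about random walks, which we prove first. The proofs of Lemma~\ref{lem:drift}, the two theorems and the Remark follow.

\begin{lemma}\label{lem:half}
Let $Z_n$ be a random walk with $Z_0=0$ and i.i.d.\ integrable steps. Fix an integer $K\geq1$, let $N_y=\min\{K,\inf\{n:Z_n\geq y\}\}$, and put $N=N_\tau$. Then
\[
\E\sum_{n=0}^{N-1}Z_n\leq\frac\tau2\,\E N.
\]
\end{lemma}

\begin{proof}
For $0<y<\tau$,
\begin{align*}
\E\,\#\{n<N:Z_n\geq y\}&\leq\E[N-N_y]\leq\E N_{\tau-y}\\
&\leq\E\,\#\{n<N:Z_n<\tau-y\}.
\end{align*}
The outer inequalities hold because the walk is below a level until it first reaches it. For the middle one, restart the walk at time $N_y$. If $N_y=K$, no time remains. Otherwise the restarted walk is a fresh copy of $Z$, which has at most $\tau-y$ left to climb and at most $K$ steps left to take.

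Now integrate over $y\in(0,\tau)$. Since $Z_n<\tau$ for $n<N$, we get $\E\sum_{n<N}Z_n^+\leq\E\sum_{n<N}(\tau-Z_n^+)$. The claim follows because $Z_n\leq Z_n^+$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:drift}]
Let $g=p_1(\hs_0-\hs_1)$. Since $\nabla p_1=p_1s_1$, the product rule gives, almost everywhere,
\[
p_1\Delta=\dv g+\tfrac12p_1\big(|\hs_0-s_1|^2-|\hs_1-s_1|^2\big).
\]
Both $g$ and, by this identity, $\dv g$ are integrable. Hence $\int\dv g=0$: for a smooth cutoff $\chi$ equal to $1$ near the origin, $|\int\chi(x/R)\dv g|\leq R^{-1}\sup|\nabla\chi|\int|g|\to0$. Therefore
\begin{equation}\label{eq:identity}
\E_{p_1}\Delta=A-\tfrac12\|\hs_1-s_1\|^2,\quad A=\tfrac12\|\hs_0-s_1\|^2.
\end{equation}
A second moment is a squared mean plus a variance, so the assumptions and the triangle inequality give $\|\hs_i-s_i\|\leq\eta$. Expanding $A=\frac12\|(s_0-s_1)+(\hs_0-s_0)\|^2$ and applying Cauchy--Schwarz, we find
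\begin{equation}\label{eq:A}
D_F-\epsilon_*\leq A-\tfrac12\eta^2,\qquad A\leq D_F+\epsilon_*.
\end{equation}
With \eqref{eq:identity}, this is the first claim. For the second, $\sqrt{2D_F}\leq2\sqrt M$ and $1+C\leq M$ give
\[
\epsilon_*\leq2M(\est+\pert)+M(\est^2+\pert^2)\leq\epsilon(\sigma).\qedhere
\]
\end{proof}

The two theorems share the following notation, with $w=0$ and $v=\E_{p_1}[\Delta^2]$ in the offline case. We work on the event of the assumptions and put $\mu=D_F-\epsilon>0$. We may assume $v<\infty$, since otherwise there is nothing to prove. Fix $\nu$, write $\E$ for $\E_\nu[\,\cdot\mid\F_{\nu-1}]$, and set
\[
\G_n=\F_{\nu-1+n},\quad X_n=\Delta_{\nu-1+n},\quad Z_n=\sum_{w<j\leq n}X_j.
\]
For an integer $K>w$, let
\[
N=\min\{K,\inf\{n:Z_n\geq\tau\}\},\qquad m=\E N.
\]
The recursion \eqref{eq:cusum} gives $\mathcal S_{\nu-1+n}\geq Z_n$ for $n>w$, so $\min\{K,(T-\nu+1)^+\}\leq N$. By monotone convergence and the tower property, a bound on $m$ that is uniform in $K$, $\nu$ and the past is a bound on WADD. By Lemma~\ref{lem:drift},
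\begin{equation}\label{eq:mean}
\E[X_n\mid\G_{n-1}]\geq\mu\qquad(n>w).
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:offline}]
Here the $X_n$ are i.i.d. Let $a=\tau+v/\mu$. The event $\{n<N\}$ belongs to $\G_n$, and $a-Z_n>0$ on it. Telescoping, and then using \eqref{eq:mean} and Lemma~\ref{lem:half}, we obtain
\begin{align*}
0&\leq\E(a-Z_N)^2\\
&=a^2+\E\sum_{n=0}^{N-1}\big[X_{n+1}^2-2(a-Z_n)X_{n+1}\big]\\
&\leq a^2+\E\sum_{n=0}^{N-1}\big[v-2\mu(a-Z_n)\big]\\
&\leq a^2+(v-2\mu a+\mu\tau)\,m=a^2-\mu am.
\end{align*}
Hence $m\leq a/\mu=\tau/\mu+v/\mu^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:online}]
We have $N>w$ and $\{N\geq n\}\subseteq\{N\geq n-w\}\in\G_{n-w-1}$. So \eqref{eq:v} gives
\begin{equation}\label{eq:lag}
\E\sum_{n=w+1}^NX_n^2\leq\sum_{n>w}\E\big[X_n^2\,\mathbf 1_{\{N\geq n-w\}}\big]\leq vm.
\end{equation}
In particular, $\E|X_N|\leq\sqrt{vm}$ by Cauchy--Schwarz. Summing \eqref{eq:mean} on the events $\{N\geq n\}\in\G_{n-1}$ and using $Z_{N-1}<\tau$, we get
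\[
\mu m-d\leq\mu(m-w)\leq\E Z_N\leq\tau+\sqrt{vm}.
\]
With $u=\mu m$ and $B=\tau+d$, this reads $\sqrt u\,(\sqrt u-\sqrt c)\leq B$, which forces $\sqrt u\leq\sqrt c+\sqrt B$. Therefore
\[
\mu m\leq B+\sqrt{cu}\leq B+c+\sqrt{cB}.
\]
Since $\sqrt B\leq\sqrt\tau+\sqrt d$, the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of the Remark]
Only the inequality $\E Z_N\geq\mu m-d$ needs a new argument. By \eqref{eq:identity}, $\E[X_n\mid\G_{n-1}]=A-L_n$, where $A$ is fixed by the training stage and $L_n=\frac12\|\hs_{1,\nu-1+n}-s_1\|^2\geq0$. The computation \eqref{eq:lag}, with $L_n$ in place of $X_n^2$, gives $\E\sum_{n=w+1}^NL_n\leq\eta^2m/2$. By \eqref{eq:A},
\[
\E Z_N\geq A(m-w)-\tfrac12\eta^2m\geq\mu m-d.\qedhere
\]
\end{proof}

\end{document}
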